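\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{chara}{Characterization}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short derivation of the limiting null distribution of characterization-based tests for the L\'evy distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luki\'c and Milo\v sevi\'c introduced goodness-of-fit tests for the L\'evy distribution based on $V$-empirical Laplace transforms, and showed that their supremum-type statistic converges under the null hypothesis to the supremum of the modulus of a Gaussian process. In this paper a short, self-contained proof of that theorem is given. It consists of one algebraic identity and one variance bound, and uses neither a Taylor expansion in the estimated parameter nor the theory of $V$-statistics. The proof covers every positive tuning parameter and every consistent estimator of the scale. The asymptotic normality of the integral-type statistic follows at once, and four misprinted signs in the limiting covariance function are corrected.

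\medskip\noindent\emph{\textbf{MSC Classification 2020}} 62G10, 62G20, 60F17
\end{abstract}

\section{Introduction}\label{sec:1}

The L\'evy distribution with scale parameter $\lambda>0$ is the positive stable law of index $1/2$. Its density is
\begin{equation*}
f(x;\lambda)=\sqrt{\frac{\lambda}{2\pi}}\,x^{-3/2}e^{-\frac{\lambda}{2x}},\quad x>0.
\end{equation*}
Several goodness-of-fit (GOF) tests have been designed for this family. A jackknife empirical likelihood test is proposed in \cite{BK}, tests based on Laplace transforms in \cite{LM}, and tests based on quantile conditional moments in \cite{PJPW}, where further references can be found.

The main theorem of Luki\'c and Milo\v sevi\'c \cite[Theorem 1]{LM} gives the limiting null distribution of their supremum-type statistic. Their proof, the only one we know of, treats the statistic as the supremum of a family of $V$-statistics with an estimated parameter. The same point of view is taken for exponentiality tests in \cite{CMO}, where the estimator is removed by the mean value theorem and a limit theorem for the remaining process is quoted.

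Our goal is a simpler proof. It starts from two observations: the double sum in the statistic is the square of an ordinary empirical Laplace transform, and dividing the sample by an estimator only dilates the argument of that transform. Since the null identity between the transforms holds at every argument, the dilation creates no drift. The statistic is therefore an explicit continuous function of the estimator and of one normalized sum of i.i.d.\ functions, whose tightness takes a few lines.

The individual tools are classical. Limit theory for the empirical Laplace transform is developed in \cite{CT}, and our Lemma \ref{lem} is not new as a statement; it can also be deduced from Donsker's theorem by integration by parts. We prove it directly, by the standard device of bounding a Sobolev-type norm in expectation. The treatment of the estimator is an instance of the random change of time in \cite[Section 17]{Bil}. The contribution of this paper is the reduction of the theorem to these elementary steps.

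The paper proceeds as follows. Section \ref{sec:2} recalls the statistics and the earlier proof. The limit theorems are stated in Section \ref{sec:3}, and Section \ref{sec:4} concludes. Appendix A contains the proofs, and Appendix B compares our covariance function with the one printed in \cite{LM}.

We write $X$ for a standard L\'evy random variable ($\lambda=1$). Its Laplace transform is (see \cite[Section XIII.3]{Fel})
\begin{equation}\label{L}
L(u)=Ee^{-uX}=e^{-\sqrt{2u}},\quad u\geq0,\qquad\text{so that}\qquad L(u/4)^2=L(u).
\end{equation}
We denote by $C$ the space of continuous real functions on the compact interval $[0,\infty]$, with the supremum norm $\|\cdot\|$. The substitution $t=e^{-u}$ identifies it with $C[0,1]$.

\section{On the Luki\'c--Milo\v sevi\'c test statistics}\label{sec:2}

The tests are motivated by a special case of a result of Ahsanullah and Nevzorov \cite{AN}.

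\begin{chara}
Let $X_1,X_2$ be i.i.d.\ with a density on $(0,\infty)$. Their common law is a L\'evy distribution exactly when $(X_1+X_2)/4$ has the same law as $X_1$.
\end{chara}

We need only the direct half, which is the identity in \eqref{L}. Given a sample $X_1,\dots,X_n$ and an estimator $\hat\lambda>0$ of the scale, put $Y_i=X_i/\hat\lambda$ and
\begin{equation*}
\Delta_n(u)=\frac1{n^2}\sum_{i,j=1}^n e^{-\frac{u(Y_i+Y_j)}4}-\frac1n\sum_{i=1}^n e^{-uY_i},\qquad w(u)=u^{3/2}e^{-au},
\end{equation*}
where $a>0$ is a tuning parameter. The statistics of \cite{LM} are
\begin{equation*}
J_{n,a}=\sup_{u>0}|w(u)\Delta_n(u)|,\qquad R_{n,a}=-\int_0^\infty w(u)\Delta_n(u)\,du,
\end{equation*}
computed with the maximum likelihood estimator (MLE) $\hat\lambda=n/\sum_{i}X_i^{-1}$.

In \cite{LM} the limit of $\sqrt nJ_{n,a}$ is derived for $a\geq1$. The process is expanded to second order in $\hat\lambda$. The remainder is controlled by the asymptotic normality of the MLE and a uniform bound on the second derivative of the kernel, and the linear term by a separate uniform law of large numbers. Hoeffding's theorem then gives the finite-dimensional limits. Finally, tightness is obtained from a moment criterion, by splitting a fourfold sum according to which indices coincide. None of these steps is needed below.

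\section{Limiting properties}\label{sec:3}

For $u,v\geq0$ let
\begin{equation}\label{k}
\begin{split}
k(u,v)={}&-e^{-\sqrt{2u}-\sqrt{2v}}-2e^{-\sqrt{2(u+v/4)}-\sqrt{v/2}}-2e^{-\sqrt{2(v+u/4)}-\sqrt{u/2}}\\
&+4e^{-\frac{\sqrt{u+v}+\sqrt u+\sqrt v}{\sqrt2}}+e^{-\sqrt{2(u+v)}}.
\end{split}
\end{equation}

\begin{theorem}\label{thmJ}
Suppose that $X_1,X_2,\dots$ are i.i.d.\ with density $f(\cdot\,;\lambda)$ and that $\hat\lambda>0$ is any estimator with $\hat\lambda\overset{P}{\to}\lambda$. Then, for every $a>0$,
\begin{equation*}
\sqrt n\,J_{n,a}\overset{D}{\to}\sup_{t\in[0,1]}|\xi(t)|,
\end{equation*}
where $\xi$ is a centred Gaussian process with continuous paths, $\xi(0)=\xi(1)=0$, and covariance function
\begin{equation*}
K(s,t)=s^at^a(-\log s)^{3/2}(-\log t)^{3/2}\,k(-\log s,-\log t),\quad s,t\in(0,1).
\end{equation*}
\end{theorem}

\begin{rem}
The variables $\lambda/X_i$ have the $\chi^2_1$ distribution, so the MLE is consistent by the law of large numbers. Hence Theorem \ref{thmJ} contains \cite[Theorem 1]{LM}, with the misprints in $K$ corrected (see Appendix B). It also covers the median-based estimator, that is, the sample median divided by the median of $X$. This estimator is consistent because the L\'evy distribution function is continuous and strictly increasing on $(0,\infty)$. The result for it is anticipated, without proof, in \cite[Appendix D]{LM}.
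\end{rem}

The same argument gives \cite[Theorem 2]{LM}.

\begin{theorem}\label{thmR}
Under the assumptions of Theorem \ref{thmJ}, for every $a>0$ we have $\sqrt n\,R_{n,a}\overset{D}{\to}\mathcal N(0,\sigma_R^2(a))$, where
\begin{equation*}
\sigma^2_R(a)=\int_0^\infty\!\!\int_0^\infty w(u)w(v)k(u,v)\,du\,dv=4E\zeta(X;a)^2
\end{equation*}
and $\zeta$ is the first projection of the symmetric kernel of $R_{n,a}$, namely
\begin{equation*}
\zeta(x;a)=\frac12\int_0^\infty w(u)\big(e^{-ux}+L(u)-2L(u/4)e^{-ux/4}\big)\,du.
\end{equation*}
\end{theorem}

\section{Concluding remarks}\label{sec:4}

We obtained both null limits from the convergence in $C$ of the unweighted process $\sqrt n\Delta_n$. The form of the weight plays no role: the proofs apply to any bounded weight in the supremum-type statistic and to any integrable weight in the integral-type one. No rate of convergence is required of the estimator. This accounts for the observation in \cite[Appendix D]{LM} that the two estimators considered there give nearly the same critical values in large samples. The argument relies on the estimator acting as a dilation, and we have not treated the case of an unknown location parameter.

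\section*{Appendix A -- Proofs}

Besides the multivariate central limit theorem and the Arzel\`a--Ascoli theorem, we use two general facts about weak convergence.
\begin{itemize}
\item[(i)] (Prokhorov; \cite[Theorems 6.1 and 8.1]{Bil}.) A tight sequence of random elements of $C$ whose finite-dimensional distributions converge has a limit in distribution in $C$, and this limit has the limiting finite-dimensional distributions.
\item[(ii)] (Slutsky and continuous mapping; \cite[Theorems 4.4 and 5.1]{Bil}.) In separable metric spaces, if $U_n\overset{D}{\to}U$, $c_n\overset{P}{\to}c$ with $c$ constant, and $\Phi$ is continuous, then $\Phi(U_n,c_n)\overset{D}{\to}\Phi(U,c)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thmJ}]
Dividing the $X_i$ and $\hat\lambda$ by $\lambda$ leaves the $Y_i$ unchanged, so we take $\lambda=1$. Put
\begin{equation*}
L_n(u)=\frac1n\sum_{i=1}^ne^{-uX_i},\qquad Z_n=\sqrt n\,(L_n-L).
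\end{equation*}
Then $Z_n\in C$ and $Z_n(0)=Z_n(\infty)=0$. The double sum in $\Delta_n$ is a square, so $\Delta_n(\hat\lambda u)=L_n(u/4)^2-L_n(u)$. Inserting $L_n=L+n^{-1/2}Z_n$ and using $L(u/4)^2=L(u)$, we get the exact identity
\begin{equation}\label{id}
\sqrt n\,\Delta_n(\hat\lambda u)=2L(u/4)Z_n(u/4)-Z_n(u)+n^{-1/2}Z_n(u/4)^2.
\end{equation}

\begin{lemma}\label{lem}
$Z_n\overset{D}{\to}Z$ in $C$, where $Z$ is centred Gaussian and $EZ(u)Z(v)=L(u+v)-L(u)L(v)$.
\end{lemma}

\begin{proof}
The central limit theorem gives the finite-dimensional limits, so by (i) only tightness has to be shown. For $u>0$ we may differentiate $L$ under the expectation, since $xe^{-ux}$ and $x^2e^{-ux}$ are bounded in $x>0$, locally uniformly in $u$. Thus $-Z_n'(u)$ is the centred and normalized sum of the i.i.d.\ variables $X_ie^{-uX_i}$, and
\begin{equation*}
EZ_n'(u)^2=\Var(Xe^{-uX})\leq EX^2e^{-2uX}=L''(2u)=\frac{1+2\sqrt u}{8u^{3/2}}\,e^{-2\sqrt u}=:\rho(u)^2.
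\end{equation*}
The function $\rho>0$ is $O(u^{-3/4})$ at zero and $O(e^{-\sqrt u})$ at infinity, so $m=\int_0^\infty\rho<\infty$. By Tonelli's theorem, $A_n=\int_0^\infty (Z_n')^2/\rho$ satisfies $EA_n\leq m$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|Z_n(v)-Z_n(u)|^2\leq A_n\int_u^v\rho,\qquad 0\leq u\leq v\leq\infty.
\end{equation*}
Hence, on the event $\{A_n\leq M\}$, the function $Z_n$ lies in
\begin{equation*}
S_M=\Big\{g\in C:\ g(0)=0,\ \ |g(v)-g(u)|^2\leq M\int_u^v\rho\ \text{ for all }u\leq v\Big\}.
\end{equation*}
This set is closed, bounded and equicontinuous on $[0,\infty]$, and therefore compact. Markov's inequality gives $P(Z_n\notin S_M)\leq m/M$ for all $n$ and all $M>0$, which is tightness.
\end{proof}

The dilation $(g,c)\mapsto g(\cdot/c)$ is continuous from $C\times(0,\infty)$ to $C$. Indeed, if $g_j\to g$ and $c_j\to c>0$, then
\begin{equation*}
\|g_j(\cdot/c_j)-g(\cdot/c)\|\leq\|g_j-g\|+\|g(\cdot/c_j)-g(\cdot/c)\|\to0,
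\end{equation*}
because $(u,b)\mapsto g(u/b)$ is uniformly continuous on the compact set $[0,\infty]\times[c/2,2c]$. By \eqref{id}, $\sqrt n\Delta_n$ is built from $Z_n$, $\hat\lambda$ and $n^{-1/2}$ by sums, products and dilations, so it is a fixed continuous function of this triple. Since $(\hat\lambda,n^{-1/2})\overset{P}{\to}(1,0)$, Lemma \ref{lem} and (ii) give
\begin{equation}\label{conv}
\sqrt n\,\Delta_n\overset{D}{\to}\eta\quad\text{in }C,\qquad \eta(u)=2L(u/4)Z(u/4)-Z(u).
\end{equation}
As $w\in C$, it follows that $\sqrt nJ_{n,a}\overset{D}{\to}\|w\eta\|=\sup_{t\in[0,1]}|\xi(t)|$, where $\xi(t)=(w\eta)(-\log t)$. This process is continuous, centred and Gaussian, and it vanishes at $0$ and $1$.

It remains to compute the covariance. The process $Z$ has the same covariance as $u\mapsto e^{-uX}$. Hence $\eta$ has the same covariance as $h_u(X)=2L(u/4)e^{-uX/4}-e^{-uX}$, whose mean is $L(u)$ by \eqref{L}. Multiplying out,
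\begin{equation}\label{cov}
\begin{split}
E\eta(u)\eta(v)=\Cov(h_u(X),h_v(X))={}&-L(u)L(v)-2L(\tfrac v4)L(u+\tfrac v4)-2L(\tfrac u4)L(v+\tfrac u4)\\
&+4L(\tfrac u4)L(\tfrac v4)L(\tfrac{u+v}4)+L(u+v),
\end{split}
\end{equation}
which is \eqref{k} term by term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmR}]
Since $w$ is integrable, $g\mapsto-\int_0^\infty wg$ is a continuous linear functional on $C$. By \eqref{conv}, $\sqrt nR_{n,a}$ converges in distribution to $-\int_0^\infty w\eta$. This variable is centred normal, being an almost sure limit of Riemann sums of a centred Gaussian process. By Fubini's theorem its variance is $\iint w(u)w(v)k(u,v)\,du\,dv$. Finally, $2\zeta(X;a)=-\int_0^\infty w(u)(h_u(X)-L(u))\,du$, so \eqref{cov} shows that this double integral equals $4E\zeta(X;a)^2$.
\end{proof}

\section*{Appendix B -- The covariance function}

Put $u=-\log s$ and $v=-\log t$. In the arXiv version of \cite[Theorem 1]{LM}, the exponents of the second, third and fifth terms of \eqref{k} are printed as
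\begin{equation*}
-\sqrt{2(u-v/4)}+\sqrt{v/2},\qquad -\sqrt{2(v+u/4)}+\sqrt{u/2},\qquad +\sqrt{2(u+v)}.
\end{equation*}
They differ from ours in four signs. The printed expression cannot be a covariance function, since it is not symmetric and contains the square root of a negative number when $t<s^4$.

These are misprints only. The first projection used in \cite{LM} is $\psi(x;s,a)=-\frac12w(u)(h_u(x)-L(u))$, so by \eqref{cov} the covariance $4E\psi(X;s,a)\psi(X;t,a)$ given by Hoeffding's theorem is our $K(s,t)$. Moreover,
\begin{equation*}
K(t,t)=t^{2a}v^3\Big(4e^{-(1+\sqrt2)\sqrt v}-4e^{-(1+\sqrt5)\sqrt{v/2}}+e^{-2\sqrt v}-e^{-2\sqrt{2v}}\Big),
\end{equation*}
and for $a=1$ this is the variance function used in the efficiency calculation of \cite[Section 4]{LM}.

\end{document}
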